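# LINEAR OR NOTHING: THE LOSSES THAT ADMIT FEATURE SELECTION, WITH APPLICATION TO ROBUST CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when a number of reweighted features, independent of sample size and dimension, can preserve the cost of every partition into $k$ clusters within $1\pm\varepsilon$. We settle this for all even coordinatewise losses that vanish at zero and are nondecreasing in the size of the residual. If the loss satisfies a triangle inequality in which one constant can be taken arbitrarily close to 1, then $Ck$ features suffice, where $C$ depends only on the loss and $\varepsilon$. Otherwise there are data sets on which only an $O(\varepsilon)$ fraction of the features can be discarded, even for $k=2$. For convex losses the condition is exactly the near-metric property. For the $t$-loss, $\ell_1$ and Geman–McClure, the worst-case number of features is $\Theta(k/\varepsilon^2)$ for $k\ge2$ and small $\varepsilon$. The upper bounds are existence results. For these three losses, a randomized polynomial-time algorithm loses only a factor $\log k$.

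## 1 SHARP NEAR-METRICS

Feature-weighted clustering rests on the hope that a few weighted coordinates can stand in for a high-dimensional data set. For squared error this is a theorem of linear algebra (Cohen et al., 2015). Paul, Chakraborty & Das (2024) replaced squared error in weighted $k$-means by the robust $t$-loss $x\tan^{-1}x$. They showed that the associated divergence is a near-metric and reported good results when features far outnumber observations. We determine which losses allow such a reduction of the features. The answer is a refinement of their near-metric property.

A *loss* is an even function $\phi:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi\not\equiv0$. It need not be continuous or convex. It is a *near-metric* if $\phi(x+y)\le\rho(\phi(x)+\phi(y))$ for some constant $\rho\ge1$. We call it a *sharp near-metric* if for every $\eta>0$ there is $C_\eta\ge1$ with

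$$\phi(x+y)\le(1+\eta)\phi(x)+C_\eta\phi(y)\qquad\text{for all }x,y.\tag{1}$$

A condition of this form appears in Brezis & Lieb (1983). A loss is *Hilbertian* if $\phi(x-y)=\|\Phi(x)-\Phi(y)\|^2$ for some map $\Phi$ into a Hilbert space. These notions are related as follows.

1. Hilbertian losses are sharp near-metrics, and sharp near-metrics are near-metrics.
2. If for some $L$ we have $\phi(ax)\le a^L\phi(x)$ for all $x$ and $a\ge1$, then $\phi$ is a sharp near-metric. This covers Huber's loss, Tukey's biweight, $\min(x^2,1)$ and every $|x|^r$ with $r>0$.
3. A convex loss is a sharp near-metric if and only if it is a near-metric.
4. The losses $(|x|-1)_+$ and $\cosh x-1$ are not near-metrics. The loss $2^{\lfloor\log_2|x|\rfloor}$ is a near-metric but is not sharp.
5. The $t$-loss, $|x|$ and the Geman–McClure loss $x^2/(1+x^2)$ are Hilbertian.

## 2 APPLICATIONS

**Application to Feature Selection.** Let $x_1,\dots,x_n\in\mathbb R^p$. For a cluster $S\subseteq[n]$ and a partition $\mathcal C$ of $[n]$, put

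$$F_l(S)=\inf_{\theta\in\mathbb R}\sum_{i\in S}\phi(x_{il}-\theta),\qquad D_l(\mathcal C)=\sum_{S\in\mathcal C}F_l(S),\qquad D(\mathcal C)=\sum_{l=1}^pD_l(\mathcal C).$$

An *$\varepsilon$-reduction* is a vector $w\in[0,\infty)^p$ such that

$$\Big|\sum_lw_lD_l(\mathcal C)-D(\mathcal C)\Big|\le\varepsilon D(\mathcal C)\quad\text{for every partition into at most }k\text{ clusters}.$$

Its *size* is the number of nonzero weights. Since all partitions are preserved, one may cluster the reduced data under any constraint on the partition. Let $m_\phi(k,\varepsilon)$ be the supremum, over all $n$, $p$ and data sets, of the smallest size. Throughout, $0<\varepsilon\le1/2$.

**Theorem 1.** *Let $\phi$ be a loss.*

1. *If $\phi$ is a sharp near-metric, then $k\le m_\phi(k,\varepsilon)\le C(\phi,\varepsilon)\,k$ for all $k\ge1$.*
2. *Otherwise there is a constant $C_\phi$ with the following property. For every large $p$ there are $2p$ points in $\mathbb R^p$ on which every $\varepsilon$-reduction for $k=2$ has size at least $(1-C_\phi\varepsilon)p-1$.*

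Thus if a loss admits any bound for two clusters at every accuracy, it admits a linear bound for $k$ clusters. By Property 4, two losses within a factor of 2 of each other can lie on opposite sides of the dichotomy.

**Application to the $t$-Loss.** For the losses in Property 5 we also determine the dependence on $\varepsilon$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold.*

1. *Every Hilbertian loss has $m_\phi(k,\varepsilon)\le Ck/\varepsilon^2$. Given access to the values of $\phi$, an expected polynomial-time algorithm finds an $\varepsilon$-reduction of size at most $Ck\log(2k)/\varepsilon^2$ with probability at least $0.9$.*
2. *If a loss is bounded, or is convex and Lipschitz, then $m_\phi(k,\varepsilon)\ge ck/\varepsilon^2$ for $k\ge2$ and $\varepsilon\le1/24$.*

The upper bounds in both theorems allow arbitrary initial feature weights. They therefore apply to the weighted $k$-means objective of Paul et al. (2024) at any fixed weight vector, including an optimal one. The reduction depends on that vector.

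**Application to General Dissimilarities.** Theorem 1 is derived from a result about features in arbitrary metric spaces.

**Theorem 3.** *Fix an integer $T\ge2$ and $q,\Lambda\ge1$. Let feature $l$ take values in a pseudometric space $(\Gamma_l,\varrho_l)$. Let $\psi_l:\Gamma_l^T\to[0,\infty)$ be symmetric, $\Lambda$-Lipschitz for the maximum metric, zero on constant tuples, and at least $1/\Lambda$ times the diameter of its argument. Define*

$$F_l(S)=|S|\ \mathbb E\,\psi_l(x_{I_1l},\dots,x_{I_Tl})^q,$$

*where the $I_t$ are independent and uniform on $S$. Then there is an $\varepsilon$-reduction of size at most $C(T,q,\Lambda)\,k\,\varepsilon^{-16q^2}$.*

For $T=2$ and $\psi_l=\varrho_l$, this cost is the within-cluster dissimilarity used by Witten & Tibshirani (2010). Taking also $q=1$ and $k=n-1$ shows that any finite sum of pseudometrics on $n$ points is approximated within $1\pm\varepsilon$ by $O_\varepsilon(n)$ of its terms, reweighted.

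The closest earlier result is that of Cohen et al. (2015). They select $O(k/\varepsilon^2)$ features for squared error, allowing an additive constant independent of the partition. Their proof uses the fact that these costs are quadratic forms. The random projections of Makarychev et al. (2019) mix the features and are specific to Euclidean space. For $|x|^r$ with $1\le r\le2$, Charikar & Waingarten (2022) give sketches of size $\mathrm{poly}(k,1/\varepsilon,\log np)$, which yield the optimal cost but not a partition. Newman & Rabinovich (2013) preserve the pairwise distances of $n$ points of $\ell_1$ in $O(n/\varepsilon^2)$ dimensions, and polynomial dependence on $n$ is unavoidable for that task (Brinkman & Charikar, 2005). We know of no published characterization like Theorem 1, nor of a published bound on $m_\phi$ for the $t$-loss or $\ell_1$.

Several tools are borrowed. We split the data into a reference solution and a residual, as do Cohen et al. (2015). We join the reference centres by the emulator of Thorup & Zwick (2006), run at a constant sampling rate. Features are removed by partial colouring (Giannopoulos, 1997), as in Reis & Rothvoss (2020). The main new step is to control all partitions by only $O(k)$ convex constraints, each of Gaussian measure at least $1/2$.

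## A PROOF OF PROPERTIES

**Proof of Property 1.** Use $\|a+b\|^2\le(1+\eta)\|a\|^2+(1+1/\eta)\|b\|^2$. For the second claim take $\eta=1$ in (1).

**Proof of Property 2.** Distinguishing whether $|y|\le t|x|$ gives $\phi(x+y)\le(1+t)^L\phi(x)+(1+1/t)^L\phi(y)$. The first three examples have $\phi(x)/x^2$ nonincreasing, so $L=2$ works.

**Proof of Property 3.** A convex near-metric satisfies $x\phi'_+(x)\le\phi(2x)\le2\rho\phi(x)$ for $x>0$. Integrating gives the hypothesis of Property 2.

**Proof of Property 4.** The first two losses satisfy no bound $\phi(2x)\le C\phi(x)$. The third lies between $|x|/2$ and $|x|$. It violates (1) for $\eta<1$ at $x=1-y$ as $y\downarrow0$.

**Proof of Property 5.** The kernel $1-\cos\omega(x-y)=\frac12|e^{i\omega x}-e^{i\omega y}|^2$ is a squared Hilbert distance, and so are its finite-valued positive mixtures. Now use

$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos\omega x}{\omega^2}d\omega,\qquad\frac{x^2}{1+x^2}=\int_0^\infty(1-\cos\omega x)e^{-\omega}d\omega,\qquad x\tan^{-1}x=\int_0^1\frac{x^2\,ds}{1+s^2x^2}.$$

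## B REMOVING A FRACTION OF THE FEATURES

This section serves both Theorem 3 and Theorem 2. In the latter, $q=2$ and $\varrho_l$ is the Hilbert distance. The notation $\lesssim$ hides constants depending only on $(T,q,\Lambda)$; for Theorem 2 they are absolute. Weighting a feature amounts to rescaling it, which preserves the hypotheses.

Write $s=|S|$ and $d(x,y)=\sum_l\varrho_l(x_l,y_l)^q$. Then $d^{1/q}$ is a pseudometric, and in both settings

$$\sum_lF_l(S)\gtrsim s^{-1}\sum_{i,j\in S}d(x_i,x_j).$$

Partitions of zero cost are preserved by all weights, so we consider only the others. Let $\Delta$ be the least positive cost. Choose a medoid in each cluster of a partition attaining it, and identify medoids at distance zero. This gives a set $Z$ of at most $k$ *centres*, and a centre $z_i$ for each index $i$. Put $e_i=d(x_i,z_i)$. By the triangle inequality, every partition under consideration satisfies

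$$\sum_ie_i\lesssim\Delta\lesssim D(\mathcal C),\qquad\sum_{S\in\mathcal C}\frac1s\sum_{i,j\in S}d(z_i,z_j)\lesssim D(\mathcal C).\tag{2}$$

**Lemma 1.** *For $\Omega\ge1$ there is a set $\mathcal E$ of edges on $Z$, with integer levels $h(u)\ge0$, such that $\sum_{u\in\mathcal E}\Omega^{h(u)}\le4\Omega k$ and the following holds. Any $a,b\in Z$ at $d^{1/q}$-distance $r$ are joined by a walk with at most two edges of each level. An edge of level $h$ on this walk has length at most $3^hr$, and its endpoints are within $2\cdot3^hr$ of $\{a,b\}$.*

*Proof.* Put $Z_0=Z$, and form $Z_{h+1}$ by keeping each point of $Z_h$ independently with probability $1/(2\Omega)$. Each $a\in Z_h$ lists $Z_h$ by distance from $a$, starting with itself. Join $a$ at level $h$ to the other points of its list, up to and including the first member $a'$ of $Z_{h+1}$. If there is no such member, join it to all of them. The expectation of $\sum_u\Omega^{h(u)}$ is at most $\sum_h2^{-h}\cdot2\Omega k$.

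If distinct $a,b\in Z_h$ at distance $r$ are not joined at level $h$, then $a'$ and $b'$ exist and are within $r$ of $a$ and $b$ respectively. They are thus within $3r$ of each other. Step to them and repeat. This terminates because $Z_h$ is eventually empty. □

Fix these walks. A *link* is either an edge or a *spoke* $v_i$ from $z_i$ to $x_i$. Spokes have level 0. A link $u$ has endpoints $u^-,u^+$, where $u^-$ is a centre. We identify it with the vector of entries $u_l=\varrho_l(u_l^-,u_l^+)^q$ and write $|u|=\sum_lu_l$. Define

$$\sigma_l=\sum_{u\in\mathcal E}\Omega^{h(u)}\frac{u_l}{|u|}+\frac k\Delta\sum_iv_{il}.$$

We will choose $\Omega$ depending only on $q$, so $\sum_l\sigma_l\lesssim k$. Hence there is a set $J$ of at least $p/2$ features with

$$\sigma_l\le\lambda:=Ck/p\qquad(l\in J).\tag{3}$$

Assume that $p/k$ is large, so that $\lambda\le1$. Write $\langle a,b\rangle=\sum_{l\in J}a_lb_l$ and $\|a\|_J^2=\langle a,a\rangle$. Let $g$ be a standard Gaussian vector in $\mathbb R^J$, with law $\gamma$.

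**Lemma 2.** *Fix $a\in(0,1]$. Suppose that, for every instance with $p/k$ large enough, there are $O(k)$ closed symmetric convex subsets of $\mathbb R^J$, each of Gaussian measure at least $1/2$, such that every $\chi\in\{-1,0,1\}^J$ in their intersection satisfies*

$$\Big|\sum_{l\in J}\chi_lD_l(\mathcal C)\Big|\lesssim\lambda^aD(\mathcal C)\quad\text{for all }\mathcal C.$$

*Then there are $\varepsilon$-reductions of size $O(k\varepsilon^{-1/a})$.*

*Proof.* Let $K$ be the intersection and $m=|J|$. Royen (2014) proved that $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ for closed symmetric convex sets. So $\gamma(K)\ge e^{-m/20}$ when $p/k$ is large.

Symmetry gives $\gamma(\zeta+K)\ge e^{-m/2}\gamma(K)$ for each $\zeta\in\{\pm1\}^J$. Some point therefore lies in at least $e^{0.14m}$ of these translates. A Hamming ball of radius $m/40$ has at most $e^{0.12m}$ elements, so two of the corresponding sign vectors differ in more than $m/40$ places. Half their difference is a vector $\chi\in K$. Changing its sign if necessary, at least $m/80$ of its entries equal $-1$.

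Multiply feature $l\in J$ by $1+\chi_l$. This deletes at least $p/160$ features with relative error $O((k/p)^a)$. Repeat until at most $C_1k\varepsilon^{-1/a}$ features remain. The errors are dominated by a geometric series with sum $O(C_1^{-a}\varepsilon)$, so a large constant $C_1$ suffices. □

Each of our convex sets will have the form $\{Y\le2\,\mathbb EY(g)\}$ for a seminorm $Y$. We call this *imposing* $Y$. The set has measure at least $1/2$ by Markov's inequality.

## C PROOF OF THEOREM 3

Take $\Omega=6^{4q^2}$, and let $H=(\psi_l^q)_l$. For a link $u$, let $o$ be the $(T-1)$-tuple $(u^-,\dots,u^-)$. For a $(T-1)$-tuple $y$, define the vectors

$$b_u=H(u^+,o),\qquad Q_u(y)=H(u^+,y)-H(u^-,y)-b_u.$$

Then $Q_u(o)=0$ and $0\le b_{ul}\lesssim u_l$. Write $d_l(y,y')=\sum_t\varrho_l(y_{tl},y'_{tl})^q$. The difference $Q_u(y)-Q_u(y')$ has four terms, which can be paired in two ways. Applying the Lipschitz bound to both pairings gives

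$$|Q_{ul}(y)-Q_{ul}(y')|\lesssim\min\{u_l,d_l(y,y')\}^{1/q}\,\big(u_l+d_l(y,o)+d_l(y',o)\big)^{1-1/q}.\tag{4}$$

Fix $\tau\ge|u|>0$. We treat centres and indices as distinct vertices, with index $i$ standing for $x_i$.

- A centre $z$ is *near* if $d(z,u^-)\le\tau$.
- An index $i$ is *near* if $z_i$ is near, $e_i\le\tau$ and $\langle u,v_i\rangle\le\sqrt\lambda\,\tau^2$.

Let $\mathcal P$ consist of the products of $T-1$ subprobability measures on near vertices, each giving every index mass at most $k\tau/\Delta$. Put

$$Y_{u,\tau}(g)=\sup_{P\in\mathcal P}\Big|\int\langle g,Q_u(y)\rangle\,dP(y)\Big|.$$

**Lemma 3.** $\ \mathbb EY_{u,\tau}\lesssim\tau\,(\|u\|_J/\tau)^{1/(2q)}\lambda^{1/(8q)}$.

*Proof.* The idea is that few links can overlap substantially with $u$. We chain over the size of the overlap, using dominating measures in the spirit of Audibert & Bousquet (2007).

*Large links.* Each near vertex has a walk to $u^-$, made of at most one spoke followed by a walk from Lemma 1. Its edges satisfy $|v|\le3^{qh(v)}\tau$; call all such edges *eligible*. Put $\theta_j=2^{-j}\sqrt\lambda\,\tau^2$. A spoke or eligible edge $v$ is *$j$-large* if

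$$2^{(q+1)h(v)}\langle u,v\rangle>\theta_j.$$

By (3), the left side sums to at most $\lambda\tau^2$ over eligible edges, and to at most $\lambda\tau\Delta/k$ over spokes. Hence

$$\#\{j\text{-large edges}\}<2^j\sqrt\lambda,\qquad\#\{j\text{-large spokes}\}\le2^j\sqrt\lambda\,\frac{\Delta}{k\tau}.\tag{5}$$

Round each entry of $y$ by following its walk, stopping just before the first $j$-large link, or at $u^-$ if there is none. Call the result $y^{(j)}$. No link on these walks is 0-large, so $y^{(0)}=o$.

*Size of the increments.* Let $A_j(y)=Q_u(y^{(j)})-Q_u(y^{(j-1)})$. A walk has at most three links per level. So for two vertices on a walk, $\varrho_l^q\lesssim\sum_v2^{qh(v)}v_l$, summed over the links between them. No link between $y^{(j)}$ and $y^{(j-1)}$ is $(j-1)$-large. Thus the vector $E_l=d_l(y^{(j)},y^{(j-1)})$ has $\langle u,E\rangle\lesssim\theta_j$, and

$$\|\min(u,E)\|_J\le\min\{\|u\|_J,\langle u,E\rangle^{1/2}\}\lesssim\|u\|_J^{1/2}\theta_j^{1/4}.$$

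By (3), every edge satisfies

$$\|v\|_J\le\sqrt\lambda\,\Omega^{-h(v)/2}|v|.\tag{6}$$

Hence $\sum_v2^{qh(v)}\|v\|_J\lesssim\tau$ along each walk. The vector in the last parentheses of (4) therefore has norm $\lesssim\tau$. Hölder's inequality gives

$$\|A_j(y)\|_J\lesssim r_j:=\tau\,(\|u\|_J/\tau)^{1/(2q)}(2^{-j}\sqrt\lambda)^{1/(4q)}.$$

The same argument bounds $\|Q_u(y)-Q_u(y^{(j)})\|_J$. So $Q_u=\sum_{j\ge1}A_j$ on $J$.

*Law of the increments.* Consider one entry and its pair of roundings at stages $j-1$ and $j$. If the stage-$j$ rounding is an index, then the entry is that index and its spoke is $j$-large. The pair is then determined, and has mass at most $k\tau/\Delta$. Otherwise both roundings lie among at most $1+2^{j+1}$ centres, and each pair has mass at most 1.

By (5), the law of the pair is dominated by a fixed measure of total mass at most $4^{j+2}$. Thus under every $P\in\mathcal P$, the law of $A_j$ is dominated by one measure $\nu_j$ of mass at most $4^{(j+2)T}$. We may restrict $\nu_j$ to the values that $A_j$ takes. By Jensen's inequality,

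$$\mathbb E\sup_P\int|\langle g,A_j\rangle|\,dP\le\Big(\int\mathbb E|\langle g,A\rangle|^j\,d\nu_j(A)\Big)^{1/j}\lesssim\sqrt j\,r_j.$$

Summing over $j$ proves the lemma. □

We now verify the hypothesis of Lemma 2. Let $\chi\in\{-1,0,1\}^J$ satisfy the constraints imposed below.

**Tuples of centres.** For each edge $u$, impose

$$Y_u(g)=\frac{|\langle g,b_u\rangle|}{|u|}+\sum_{j\ge0}\frac{Y_{u,2^j|u|}(g)}{2^j|u|}.$$

Lemma 3 and (6) give $\mathbb EY_u\lesssim6^{-qh(u)}\lambda^{1/(8q)}$.

Let $t$ be a $T$-tuple of centres, and let $\tau_0$ be the largest value of $d$ between its entries. Move the entries one at a time to $t_1$ along the fixed walks. At the end $H=0$. A step along an edge $u$ changes $H$ by $\pm(Q_u(y)+b_u)$, where $y$ consists of entries of $t$. By Lemma 1, these entries are near for some $\tau=2^j|u|\lesssim3^{qh(u)}\tau_0$. The point mass at $y$ belongs to $\mathcal P$, so

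$$|\langle\chi,H(t)\rangle|\lesssim\sum_h3^{qh}6^{-qh}\lambda^{1/(8q)}\tau_0\lesssim\lambda^{1/(8q)}\tau_0.$$

By (2), the terms $s\,\mathbb EH(z_{I_1},\dots,z_{I_T})$ contribute a total error $\lesssim\lambda^{1/(8q)}D(\mathcal C)$.

**From centres to data points.** Replacing the entries one at a time gives

$$(F_l(S))_l-s\,\mathbb EH(z_{I_1},\dots,z_{I_T})=\sum_{t=1}^T\sum_{i\in S}\big(b_{v_i}+\mathbb EQ_{v_i}(y)\big),$$

where $y=(x_{I_1},\dots,x_{I_{t-1}},z_{I_t},\dots,z_{I_{T-1}})$. Over all clusters, the $b$-terms sum to $Tb$, where $b=\sum_ib_{v_i}$ does not depend on the partition. By (2) and (3), $\|b\|_J\lesssim\sqrt\lambda\,\Delta$. Impose $|\langle g,b\rangle|$.

Indices with $e_i=0$ contribute nothing. For the others, put $\delta=\lambda^{1/(16q)}$ and $\tau_i=e_i/\delta$. Impose $\sum_iY_{v_i,\tau_i}$, whose mean is $\lesssim\delta\Delta$ by Lemma 3. This controls the part of $\mathbb EQ_{v_i}(y)$ on which all entries are near, whenever $1/s\le k\tau_i/\Delta$.

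We bound what remains in $\ell_1$, using $|\chi_l|\le1$. Let

$$W_i=e_i+\frac{\Delta}{ks}+\sum_{r<T}\big(e_{I_r}+d(z_{I_r},z_i)\big).$$

By (4) and Hölder's inequality, $\|Q_{v_i}(y)\|_1\lesssim e_i^{1/q}W_i^{1-1/q}$. There are two cases.

- If $W_i>\tau_i$, this bound is at most $\delta^{1/q}W_i$.
- If $W_i\le\tau_i$, it is at most $\tau_i$, and $1/s\le k\tau_i/\Delta$. The tuple is then uncontrolled only if it contains an index with a 0-large spoke. By (5), this has probability $\lesssim\sqrt\lambda$.

By (2), $\sum_i\mathbb EW_i\lesssim D(\mathcal C)$. The remainder is therefore $\lesssim(\delta^{1/q}+\sqrt\lambda/\delta)D(\mathcal C)$.

We have imposed $|\mathcal E|+2=O(k)$ constraints, and the total error is $\lesssim\lambda^{1/(16q^2)}D(\mathcal C)$. Lemma 2 completes the proof. □

## D PROOF OF THEOREM 1

For a finitely supported probability measure $\mu$ on $\mathbb R$, put $F(\mu)=\inf_\theta\int\phi(x-\theta)\,d\mu(x)$. Let $\mu_T$ be the empirical measure of $T$ independent draws from $\mu$. The next lemma is related to the sampling property of Ackermann et al. (2010).

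**Lemma 4.** *If $\phi$ is a sharp near-metric and $0<\eta<1/5$, there is $T=T(\phi,\eta)\ge2$ such that $(1-5\eta)F(\mu)\le\mathbb EF(\mu_T)\le F(\mu)$ for all $\mu$.*

*Proof.* The upper bound is immediate. For the lower bound, rescale $\phi$ and translate $\mu$ so that $F(\mu)=1$ and $1\le\mu\phi\le2$, where $\mu f=\int f\,d\mu$. Put $L=C_\eta$ and $f_\theta(x)=(1-\eta)\phi(x)-\phi(x-\theta)$. By (1) and the near-metric inequality,

$$-2\eta\phi(x)-L\phi(\theta)\le f_\theta(x)\le\min\{L\phi(\theta),\ 2\phi(x)-\phi(\theta)/\rho\}.\tag{7}$$

Let $\beta=1/(4\rho L)$ and $M=4/\beta$. Let $B$ be the event that more than $\beta T$ draws have $\phi(x)>M$. Each draw does so with probability at most $\beta/2$. By exchangeability,

$$\mathbb E[1_B\,\mu_T\phi]\le2\,\mathbb P\big(\mathrm{Bin}(T-1,\beta/2)>\beta T-1\big)=o(1).$$

Here and below, $o(1)$ is uniform in $\mu$ as $T\to\infty$. Outside $B$, (7) gives $\mu_Tf_\theta\le2M-\phi(\theta)/(2\rho)$, which is negative unless $\phi(\theta)\le4\rho M$.

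For such $\theta$, put $K=4\rho ML$ and $\bar f_\theta=\max(f_\theta,-K)$. By (7), $|\bar f_\theta|\le K$ and $\bar f_\theta\le f_\theta+2\eta\phi$. So $\mu\bar f_\theta\le(1+\eta)\mu\phi-1$, and this bound is nonnegative.

For each $x$ and $t$, the set $\{\theta\in\mathbb R:f_\theta(x)>t\}$ is an interval, because $\phi$ is even and monotone. Any $T$ intervals produce at most $4T+1$ membership patterns. Symmetrization, the maximal inequality for finite classes, and integration over $t\in[-K,K]$ give

$$\mathbb E\sup_\theta|(\mu_T-\mu)\bar f_\theta|=O\big(K\sqrt{\log T/T}\big).$$

Since $f_\theta\le\phi$ takes care of the event $B$, we obtain $\mathbb E\sup_{\theta\in\mathbb R}\mu_Tf_\theta\le(1+\eta)\mu\phi-1+o(1)$. Therefore

$$\mathbb EF(\mu_T)=(1-\eta)\mu\phi-\mathbb E\sup_\theta\mu_Tf_\theta\ge1-4\eta-o(1).\qquad\square$$

**Proof of part (1).** A near-metric loss is positive away from zero. By the metrization theorem for quasi-metrics (Macías & Segovia, 1979), there are $q,A\ge1$ and a metric $\varrho$ on $\mathbb R$ with

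$$\varrho(x,y)^q\le\phi(x-y)\le A\varrho(x,y)^q.$$

Take $T$ from Lemma 4. For $x\in\mathbb R^T$, let $G(x)$ be the value of $F$ at the empirical measure of $x$. By (1),

$$G(x)\le(1+\eta)G(y)+AC_\eta\max_t\varrho(x_t,y_t)^q.$$

Define

$$\psi(x)=\inf_{y\in\mathbb R^T}\Big\{G(y)^{1/q}+(AC_\eta)^{1/q}\max_t\varrho(x_t,y_t)\Big\}.$$

This function is symmetric and Lipschitz, and $G/(1+\eta)\le\psi^q\le G$. Also $G(x)\ge\phi(x_t-x_{t'})/(\rho T)$ for all $t,t'$. So $\psi$ satisfies the hypotheses of Theorem 3, with parameters depending only on $\phi$ and $\eta$.

By Lemma 4, the costs defined by $\psi$ are within a factor $1\pm O(\eta)$ of the true costs, for every feature and every cluster. Applying Theorem 3 at accuracy $\eta$, with $\eta$ a small multiple of $\varepsilon$, gives the upper bound.

For the lower bound, let $\mathbf e_l$ denote the coordinate vectors and take the points $0,a\mathbf e_1,\dots,a\mathbf e_k$ with $a>0$. The partition that merges only $0$ and $a\mathbf e_l$ has positive cost in feature $l$ alone. All $k$ features are therefore needed.

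**Proof of part (2).** Suppose that (1) fails for $\eta$, and put $c=\eta/(2+2\eta)$. For each $p$ there are $x,y$ with $a=x+y>0$, $\phi(a)>0$ and

$$\phi(x)+p\,\phi(y)\le(1-c)\phi(a).$$

Normalize $\phi(a)=1$. Take the $2p$ points $\pm a\mathbf e_l$, and consider partitions into two clusters of size $p$.

If the pair $\pm a\mathbf e_l$ is separated, feature $l$ costs $2f$, where

$$f=\inf_\theta\{(p-1)\phi(\theta)+\phi(a-\theta)\}\le1-c.$$

If the pair is together, then one of $\phi(a-\theta)$ and $\phi(a+\theta)$ is at least 1. So feature $l$ costs at least $1+\frac{p-2}{p-1}f$, which is at least $2f+c/2$ for large $p$.

Suppose that a reduction discards at least $2r$ features. Start from a partition that separates all pairs. Reunite $r$ discarded pairs in each cluster. The weighted cost does not change, while the true cost rises from $2pf\le2p$ by at least $rc$. Hence $rc\le8\varepsilon p$, and at most $16\varepsilon p/c+1$ features are discarded. □

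## E PROOF OF THEOREM 2

### E.1 THE UPPER BOUND

Regard feature $l$ as taking values in a subset $\Gamma_l$ of a Hilbert space, and let $\delta_l$ be the distance to $\Gamma_l$. If $M$ is the mean of the points of $S$, then

$$F_l(S)=\sum_{i\in S}\|x_{il}-M_l\|^2+s\,\delta_l(M_l)^2.\tag{8}$$

Use Appendix B with $\Omega=6^4$. For a link $u$, put $\mathbf u=u^+-u^-$, so that $u_l=\|\mathbf u_l\|^2$, and put $\ell_u=6^{-h(u)}|u|^{1/2}$. Discard spokes of length zero.

For $R\in2^{\mathbb Z}$, let $\mathcal A_R$ be the set of coefficient vectors $\alpha$ on the links such that

$$\sum_{v\in\mathcal E}|\alpha_v|\Big(\sqrt{\ell_v/R}+\ell_v^2/R^2\Big)\le C_0,\qquad\sum_i|\alpha_i|(1+e_i/R^2)\le C_0,\qquad|\alpha_i|\le kR^2/\Delta.$$

Here $i$ indexes the spokes and $C_0$ is a large absolute constant. Write $y(\alpha)=\sum_v\alpha_v\mathbf v$ and $N_l(\beta)=\sum_v\beta_v\|\mathbf v_l\|$. For $\delta\ge0$, the function $G(\delta,N)=\delta^2/\max(\delta,|N|)$, with $G(0,0)=0$, is 2-Lipschitz in each argument. Define $Y_u=\sup_RY_{u,R}/R$, where now

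$$Y_{u,R}(g)=\sup_{\alpha\in\mathcal A_R}\Big|\sum_{l\in J}g_l\,\mathbf u_l\cdot y_l(\alpha)\Big|+\sup_{\alpha,\beta\in\mathcal A_R}\Big|\sum_{l\in J}g_l\|\mathbf u_l\|\,G\big(\delta_l(u_l^-+y_l(\alpha)),N_l(\beta)\big)\Big|.$$

**Lemma 5.** $\ \mathbb EY_u^4\lesssim\lambda^2\ell_u^4$.

*Proof.* Let $\gamma_l$ be independent standard Gaussian vectors in the spans of the $\mathbf v_l$, and let $\gamma'_l$ be independent standard Gaussian numbers. Put

$$\xi_v=\sum_{l\in J}\|\mathbf u_l\|\,\gamma_l\cdot\mathbf v_l,\qquad\xi'_v=\sum_{l\in J}\|\mathbf u_l\|\,\gamma'_l\|\mathbf v_l\|.$$

Both have variance $V_v=\langle u,v\rangle$. Write $[\xi]_R=\sup_{\alpha\in\mathcal A_R}\sum_v|\alpha_v\xi_v|$.

The two processes defining $Y_{u,R}$ vanish at $\alpha=\beta=0$. Their $L_2$ increments are bounded by a constant times those of $\sum_v(\alpha_v\xi_v+\beta_v\xi'_v)$. The Sudakov–Fernique inequality gives

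$$\mathbb EY_{u,R}\lesssim\mathbb E[\xi]_R+\mathbb E[\xi']_R.$$

Every seminorm $Y$ of a Gaussian vector satisfies $(\mathbb EY^r)^{1/r}\lesssim\sqrt r\,\mathbb EY$ for $r\ge1$. So it suffices to bound $\mathbb E\sum_R([\xi]_R/R)^4$. The argument for $\xi'$ is identical.

Put $b_i=e_i+V_i/(\lambda|u|)$. By (3), $\sum_iV_i\le\lambda|u|\Delta/k$, so $\sum_i|\alpha_i|b_i\lesssim R^2$ on $\mathcal A_R$. We claim that

$$\sum_R\Big(\frac{[\xi]_R}R\Big)^4\lesssim\sum_{v\in\mathcal E}\frac{\xi_v^4}{\ell_v^4}+\frac k\Delta\sum_i\frac{\xi_i^4}{b_i}.\tag{9}$$

For edges, put $t_v=\ell_v/R$ and use $t\le\min(\sqrt t,1/t)(\sqrt t+t^2)$. This gives

$$\Big(\frac1R\sum_{v\in\mathcal E}|\alpha_v\xi_v|\Big)^4\lesssim\sum_{v\in\mathcal E}\frac{\xi_v^4}{\ell_v^4}\min(t_v^2,t_v^{-4}).$$

For spokes, put $t_i=\sqrt{b_i}/R$ and use $t\le\min(t,1)(1+t^2)^{3/4}$. Hölder's inequality gives

$$\Big(\frac1R\sum_i|\alpha_i\xi_i|\Big)^4\lesssim\sum_i|\alpha_i|\frac{\xi_i^4}{b_i^2}\min(t_i^4,1)\le\frac k\Delta\sum_i\frac{\xi_i^4}{b_i}\min(t_i^2,t_i^{-2}).$$

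Summing over dyadic $R$ proves (9).

All the ratios $V_v/|v|$ for $v\in\mathcal E$, and all the ratios $V_i/b_i$, are at most $\lambda\Omega^{-h(u)}|u|$. If $u$ is an edge, this holds because that number bounds $u_l$ on $J$. If $u$ is a spoke, it follows from $v_l\le\lambda|v|$ on $J$ and from the definition of $b_i$. The right side of (9) therefore has mean at most

$$3\lambda\Omega^{-h(u)}|u|\sum_{l\in J}u_l\sigma_l\le3\lambda^2\ell_u^4.\qquad\square$$

For a cluster $S$, choose $r\in\{z_j:j\in S\}$ minimizing $\sum_{i\in S}d(z_i,r)$, and put $a_i=z_i-r$. Let $P_i$ be the walk from $x_i$ to $r$. Its edges satisfy $\ell_v\le2^{-h(v)}\|a_i\|$. Let $R_i$ be the least power of two with

$$R_i^2\ge\|a_i\|^2+\frac1s\Big(\frac\Delta k+\sum_{j\in S}(e_j+\|a_j\|^2)\Big).$$

By (2), $\sum_iR_i^2\lesssim D(\mathcal C)$, where the sum runs over all clusters.

Put $N_l=s^{-1}\sum_{j\in S}\sum_{v\in P_j}\|\mathbf v_l\|$. Since $r_l\in\Gamma_l$, we have $\delta_l(M_l)\le\|M_l-r_l\|\le N_l$. The first term of (8) equals $\sum_i(x_{il}-r_l)\cdot(x_{il}-M_l)$. Expanding it gives

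$$F_l(S)=\sum_{i\in S}\Big[v_{il}+\mathbf v_{il}\cdot a_{il}+(\mathbf v_{il}+a_{il})\cdot(z_{il}-M_l)+\sum_{u\in P_i}\|\mathbf u_l\|\,G(\delta_l(M_l),N_l)\Big].$$

The vector $\mathbf v_i+a_i$ is a signed sum of the links of $P_i$, and $M-r$ is the average of these sums over $S$. Thus $a_i$, $z_i-M$ and $M-u^-$ for $u\in P_i$ all have the form $y(\alpha)$, and $N=N(\beta)$.

These coefficient vectors belong to $\mathcal A_{R_i}$. Indeed, their nonzero spoke coefficients have size $1/s$ and lie in $S$. The edge condition follows from the geometric decay of $\ell_v$ along each walk and from Jensen's inequality.

Let $V=\sum_iv_i$. We conclude that

$$\Big|\sum_{l\in J}g_lD_l(\mathcal C)\Big|\lesssim|\langle g,V\rangle|+\sum_iR_i\sum_{u\in P_i}Y_u(g).$$

The edges of $P_i$ have $\sum_u\ell_u\lesssim R_i$. By Cauchy–Schwarz,

$$\max_{\mathcal C}\frac{|\sum_{l\in J}g_lD_l(\mathcal C)|}{D(\mathcal C)}\lesssim\frac{|\langle g,V\rangle|}\Delta+\Big(\frac1\Delta\sum_iY_{v_i}^2\Big)^{1/2}+\max_{u\in\mathcal E}\frac{Y_u}{\ell_u}.\tag{10}$$

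Impose each of the first two seminorms on the right, and each $Y_u/\ell_u$ separately. By (2), (3) and Lemma 5, all have mean $\lesssim\sqrt\lambda$. Lemma 2 with $a=1/2$ gives a reduction of size $O(k/\varepsilon^2)$.

**The algorithm.** In each round, compute the centres by a constant-factor approximation for squared distances (Jain & Vazirani, 2001), and let $\Delta$ be their cost. If this cost is zero, take $\Delta>0$ arbitrarily small; its value does not affect $J$. Then (2) holds. Sample the graph of Lemma 1 until its size bound holds within a factor of 2, and compute $J$.

Now choose $\chi$ uniformly from $\{\pm1\}^J$, negating it if needed so that at least half its entries are $-1$. By the Gaussian moment bound above, the right side of (10) has mean $\lesssim\sqrt{\lambda\log2k}$. The mean of a seminorm under random signs is at most $\sqrt{\pi/2}$ times its Gaussian mean. So a round deletes a quarter of the features with expected relative error $O(\sqrt{k\log(2k)/p})$. Repeat until at most $Ck\log(2k)/\varepsilon^2$ features remain, and apply Markov's inequality to the sum of the errors. □

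### E.2 THE LOWER BOUND

Under either hypothesis, $\inf_\theta\{\phi(\theta)+\phi(R-\theta)\}/\phi(R)\to1$ as $R\to\infty$. Take data in $\{0,R\}^p$ with $R$ large. Then $F_l(S)/\phi(R)$ lies between $1-\varepsilon$ and 1 times the number of points of $S$ with the minority value. It therefore suffices to consider $3\varepsilon$-reductions for this minority count on binary data.

Suppose first that $k\ge4$. Take $b=\lfloor(k-1)/3\rfloor$ blocks of $P\ge\varepsilon^{-2}$ features each, and put $N=2^P$. The data consist of the following groups:

- for each block, the *cube* of all $N$ binary vectors supported on it;
- for each block, $N$ copies of its indicator vector;
- $N$ copies of the zero vector.

In the baseline partition into these $2b+1$ groups, every feature costs $N/2$.

Let $w$ be a reduction of size $m$. Let $I$ be the set of blocks with at most $2m/b$ selected features, so that $|I|\ge b/2$. Merging the indicator groups of these blocks into the zero group adds $N$ to the cost of each of their features. Comparing with the baseline shows that these features have total weight

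$$w(I)\ge|I|P-6\varepsilon bP\ge bP/4.$$

Return to the baseline, and identify each cube with $\{\pm1\}^P$. Split it by the sign $f(y)$ of $\sum_lw_ly_l$, breaking ties so that $f$ is odd. This uses $3b+1\le k$ clusters. The cost of feature $l$ falls by $\frac N2|\mathbb E\,y_lf(y)|$. By Bessel's inequality, the true cost falls by at most $\frac N2b\sqrt P$.

By Khintchine's inequality, within each block,

$$\sum_lw_l|\mathbb E\,y_lf(y)|\ge\mathbb E\Big|\sum_lw_ly_l\Big|\ge\Big(\frac12\sum_lw_l^2\Big)^{1/2}.$$

So the weighted cost falls by at least $\frac N2w(I)\sqrt{b/(4m)}$. Both partitions are preserved, and hence

$$\frac{bP}8\sqrt{\frac bm}\le b\sqrt P+6\varepsilon bP\le7\varepsilon bP.$$

Thus $m\ge b/(56\varepsilon)^2$.

For $k\in\{2,3\}$, use a single cube and no other groups. The one-cluster partition gives $\sum_lw_l\ge P/2$, and the same splitting argument applies with $b=1$. □
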